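# Reward Noise Makes Gossiped Deep Critics Need Quintic Width: Tight Consensus-Bias Bounds for Decentralized Neural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized actor-critic method of Zhang et al. (2025), each agent trains a deep ReLU critic on its own rewards, and the weights are then averaged by gossip. The result differs from the centrally trained critic even after infinitely many gossip rounds. The existing bound on this bias decreases with the depth $D$ and increases with the width $m$. We determine the bias for critics trained on one state-action pair, and both trends are reversed.

For two agents with the same Q-function, one of whom observes noisy rewards, the value bias is $\Theta(D^2/\sqrt m)$ and the normalized parameter bias is $\Theta((D^5/m)^{1/4})$. With time-varying rewards, the value bias reaches $\Theta(\sqrt{D^5/m})$. We compute all three leading constants and prove upper bounds that match up to logarithms for arbitrary bounded reward sequences. Consequently, no guarantee covering all training lengths can take effect at width $D^a$ with $a<5$. The cause is that temporal-difference (TD) noise sorts the neurons near the ReLU kink by the sign of their influence on the output.

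## 1. Introduction

**1) Background and Motivations:** Linear TD learning commutes with averaging. Agents in multi-agent reinforcement learning (MARL) who share a trajectory can therefore train on private rewards, average their weights, and recover the centralized critic exactly.

Zhang et al. (2025, Remark 6) identify the loss of this property as a central obstacle for deep critics. They compare the gossiped weights $\bar W$ with centrally trained weights $\bar V$ through

$$|\hat Q(x;\bar W)-\hat Q(x;\bar V)|\le L_W\|\bar W-\bar V\|=\mathcal O(L_WB\sqrt D).\tag{1}$$

Here $B$ is the projection radius of each layer and $L_W$ is a Lipschitz constant. With $B=m^{1/32}D^{-6}$, this gives term (6) of their main theorem, of order $m^{1/32}D^{-11/2}$. No amount of sampling or communication reduces that term. They conclude from their theorem that depth helps and width matters little.

Inequality (1), however, measures only the diameter of the projection set. This raises the following question.

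> **(Q)** When the radius is large enough for the critics to learn, how does the consensus bias depend on depth and width?

**2) Technical Challenges:**

1. The bias vanishes in the linearized network. Linearization bounds therefore cannot show that it is present.
2. A neuron may cross its kink many times, and every crossing affects the other layers. This interaction must be controlled with no polynomial loss in $D$.
3. The leading term is a signed sum over neurons, so a lower bound must rule out cancellation.

**3) Contributions:**

- We reduce training at widths down to $D^5\,\mathrm{polylog}(m)$ to one scalar recursion per neuron. The reduction holds simultaneously for all admissible reward sequences.
- We prove an upper bound on the bias that decreases with the width and does not grow with the radius or the number of TD steps (Theorem 5.3).
- We give two examples, with exact constants, that attain its three rates (Theorem 5.4). Hence the exponent 5 cannot be improved (Corollary 5.5).

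## 2. Related Work

**1) Decentralized Critics:** Chen et al. (2022) and Hairi et al. (2022) analyze linear critics. Zhang et al. (2025) treat deep critics, building on the neural TD analysis of Cai et al. (2019). The later method of Wang et al. (2026) exchanges scalar values instead of weights. Weight averaging has been related to local linearity by Izmailov et al. (2018) and Jeffares et al. (2024). We know of no earlier lower bound on the bias in (1).

**2) Finite Width and Depth:** Allen-Zhu et al. (2019, Theorem 5) bound the linearization error by $\widetilde{\mathcal O}(D^3\omega^{4/3}\sqrt m)$ within spectral radius $\omega$. Changing the output by a constant takes $\omega\asymp1/(D\sqrt m)$, where their bound is $\widetilde{\mathcal O}((D^{10}/m)^{1/6})$.

Hanin and Nica (2020) show that $D/m$ governs the fluctuations of the tangent kernel at initialization, and they compute its first infinitesimal update. Matveev et al. (2026) observe in experiments that concentration at initialization need not imply stability during training.

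We borrow sparse union bounds and a splitting argument from Allen-Zhu et al. (2019), and Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011). The $D^{3/2}$ growth of preactivation updates in Lemma B.1 was found by Jelassi et al. (2023).

**3) Label Noise:** Blanc et al. (2020) and Li et al. (2022) show that label noise drives a slow drift along minimizers of a smooth loss. The drift studied here is produced by repeated crossings of the ReLU kink.

## 3. Problem Formulation and Preliminaries

### 3.1. Problem Formulation

We consider $N$ agents evaluating a policy at a single state-action pair, with discount $\gamma\in(0,1)$. Agent $i$ observes reward $r^i_k$ at step $k$. Rewards may be random or time-varying. Zhang et al. write rewards as functions of the state and action, but their derivation of (1) applies to any reward sequence.

### 3.2. Preliminaries

The critic is $f(W)=b^\top x^{(D)}$, where

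$$x^{(h)}=m^{-1/2}\,\mathsf{ReLU}(W^{(h)}x^{(h-1)}),\qquad h=1,\dots,D.$$

The initial matrices $W_0^{(h)}\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,2)$ entries. The vector $b\sim\mathcal N(0,I_m)$ is not trained. We set $\mathsf{ReLU}'(0)=0$ and $f_0=f(W_0)$.

This is the architecture of Zhang et al., except that we normalize the embedded input to $\|x^{(0)}\|_2=1$. With their printed embedding, the initial output and $L_W$ would both grow like $\sqrt m$.

## 4. The Gossiped Deep Critic

**1) Local Updates:** Every agent starts from $W_0$ and takes $K$ steps

$$W^i_{k+1}=\mathrm{Proj}\Big[W^i_k+\beta\big(r^i_k-(1-\gamma)f(W^i_k)\big)\nabla f(W^i_k)\Big].$$

The projection keeps each layer within Frobenius distance $B$ of its initial value. The centralized iterates $V_k$ follow the same rule with reward $\frac1N\sum_ir^i_k$.

**2) Consensus:** Iterate averaging followed by exact consensus gives

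$$\bar W=\frac1{N(K+1)}\sum_{i=1}^N\sum_{k=0}^KW^i_k,\qquad \bar V=\frac1{K+1}\sum_{k=0}^KV_k.$$

We study the value bias and the parameter bias,

$$\mathcal G_{\rm val}=f(\bar W)-f(\bar V),\qquad \mathcal G_{\rm par}=\sqrt{D/2}\,\|\bar W-\bar V\|_F .$$

Since $\|\nabla f(W_0)\|_F\approx\sqrt{D/2}$, a unit of $\mathcal G_{\rm par}$ is the distance needed to change the output by one.

**3) The Linearized Critic:** Put $\eta=\beta(1-\gamma)D/2$. For a run with rewards $r_k$, the linearized output is $f_0+t^\circ_k$, where

$$t^\circ_0=0,\qquad t^\circ_{k+1}=(1-\eta)t^\circ_k+\tfrac{\beta D}2r_k-\eta f_0.\tag{2}$$

This recursion commutes with averaging over agents.

## 5. Theoretical Analysis

Throughout, $C_0$ is a sufficiently large absolute constant, and $o(1)$ refers to $m\to\infty$.

**Assumption 5.1 (Stable Learning).** We have $0<\eta\le1$. For some $R\ge1$, every run satisfies $|t^\circ_k|\le R-1$, and $B\ge2R/D$.

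For rewards in $[0,r_{\max}]$, one can take $R=1+|f_0|+r_{\max}/(1-\gamma)$.

**Assumption 5.2 (Width).** For a deterministic $L\ge\max\{\log m,\,N,\,R,\,K/\sqrt D\}$, we have $m\ge L^{C_0}D^5$.

**Theorem 5.3 (Upper Bound).** *With probability $1-o(1)$ over the initialization, simultaneously for all reward sequences satisfying Assumptions 5.1 and 5.2,*

$$|\mathcal G_{\rm val}|=\mathcal O(R^2\log^4m)\bigg(\underbrace{\frac{D^2}{\sqrt m}}_{\text{persistent}}+\underbrace{\frac1{1+\eta K}\sqrt{\frac{D^5}m}}_{\text{transient}}\bigg),\qquad \mathcal G_{\rm par}^2=\mathcal O(R^3\log^4m)\sqrt{\frac{D^5}m}.$$

**Theorem 5.4 (Matching Examples).** *Let $N=2$, $R=\log m$ and $B\ge2R/D$. Suppose that Assumption 5.2 holds, $D\ge\log^{C_0}m$, and $K\ge\sqrt D\log^{C_0}m$. Put $\kappa=\frac4{9\pi}(\frac23)^{3/2}$. Each statement below holds with probability $1-o(1)$.*

*(a) Take any $\gamma$ and $\beta=2/((1-\gamma)D)$. Let $r^1_k=(1-\gamma)Y_k$ with $Y_k$ i.i.d. Bernoulli$(1/4)$, and let $r^2_k=(1-\gamma)/4$. Then*

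$$\mathcal G_{\rm val}=\Big(\frac{\sqrt2}{192\pi}+o(1)\Big)\frac{D^2}{\sqrt m},\qquad \mathcal G_{\rm par}^2=\Big(\frac{5\kappa}{96}+o(1)\Big)\sqrt{\frac{D^5}m}.$$

*(b) Take $\beta=2/D$ and $(1-\gamma)K\le\log^{-C_0}m$. Let $\Phi_k$ alternate between $0$ and $2$ for $k\le K/2$, starting from $0$, and between $1$ and $3$ afterwards. Let $r^1_k=\Phi_{k+1}-\Phi_k$ and $r^2_k=0$. Then*

$$\mathcal G_{\rm val}=-\Big(\frac\kappa{16}+o(1)\Big)\sqrt{\frac{D^5}m}.$$

The proofs are in Appendices B–D.

**Corollary 5.5 (Quintic Width).** *Let $a<5$ and $c>0$. No bound $\widetilde{\mathcal O}((D^a/m)^c)$ on $|\mathcal G_{\rm val}|$ or $\mathcal G_{\rm par}$ holds for all $K$ under Assumption 5.1 with $R=\log m$. Nor does any bound $\mathrm{poly}(D,K)\,m^{-1/2-c}$ on $|\mathcal G_{\rm val}|$.*

*Proof.* Take $K=\lceil\sqrt D\log^{C_0}m\rceil$. Theorem 5.4 then applies at a width $m=D^5\,\mathrm{polylog}(m)$. At that width, $\mathcal G_{\rm par}$ in (a) and $|\mathcal G_{\rm val}|$ in (b) are at least $1/\mathrm{polylog}(m)$. For the last claim, take $D=\lceil\log^{C_0}m\rceil$ in (a). ∎

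**Remark 1 (Mechanism).** Along the gradient direction, each neuron near zero contributes a convex or a concave kink to the output. At initialization these nearly cancel. When TD noise moves the output back and forth across an interval, convex kinks are pushed to its upper end and concave kinks to its lower end. Agents with different noise sort their kinks differently, and averaging exposes the mismatch. In (a), both agents have Q-value $1/4$, so no heterogeneity in expected rewards is needed.

**Remark 2 (Depth).** Lemma B.1 gives $L_W\ge(1-o(1))\sqrt{D/2}$, so $L_WB\sqrt D$ is at least of order $BD$. The same quantity bounds how far any feasible critic can move from its initial output. Thus (1) is small only when the critic can hardly learn. Once the radius permits learning, depth increases the worst-case bias and width reduces it.

**Remark 3 (Scope).**

- Theorem 5.3 concerns one state-action pair. There it covers the choices $\beta=K^{-1/2}$, $K\ge D^4$ and $B=m^{1/32}D^{-6}$ of Zhang et al., once $m$ is polynomially large.
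- The step size in (a) equals $K^{-1/2}$ when $K=(1-\gamma)^2D^2/4$. We do not claim tightness for the smaller steps given by $K\ge D^4$.
- Example (b) uses signed, time-varying rewards and a horizon longer than $K$. Example (a) needs none of these.
- The results concern the critic only.

## 6. Conclusion

On one state-action pair, the worst-case value bias of gossiped deep critics has a persistent part $D^2/\sqrt m$ and a transient part $\sqrt{D^5/m}$. The parameter bias has order $(D^5/m)^{1/4}$. All three rates are tight up to logarithms, so they limit any general replacement for (1). Upper bounds for general MDPs and the behavior below quintic width remain open.

## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory.
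- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys.
- Cai, Yang, Lee, Wang (2019). Neural temporal-difference learning converges to global optima. NeurIPS.
- Chen, Zhou, Chen, Zou (2022). Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. ICML.
- Hairi, Liu, Lu (2022). Finite-time convergence and sample complexity of multi-agent actor-critic reinforcement learning with average reward. ICLR.
- Hanin, Nica (2020). Finite depth and width corrections to the neural tangent kernel. ICLR.
- Izmailov, Podoprikhin, Garipov, Vetrov, Wilson (2018). Averaging weights leads to wider optima and better generalization. UAI.
- Jeffares, Curth, van der Schaar (2024). Deep learning through a telescoping lens. arXiv:2411.00247.
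- Jelassi, Hanin, Ji, Reddi, Bhojanapalli, Kumar (2023). Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. ICLR.
- Matveev, Esser, Kutyniok, Seleznova (2026). Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624.
- Wang, Zhang, Huang, Liu (2026). Localized deep neural actor-critic for decentralized multi-agent reinforcement learning. arXiv:2612.33575.
- Zhang, Oh, Hairi, Luo, Velasquez, Liu (2025). Finite-time global optimality convergence in deep neural actor-critic methods for decentralized multi-agent reinforcement learning. ICML; arXiv:2505.18433.

# Appendix

## A. Comparison of Bounds

Logarithmic factors are omitted.

| Work | Quantity | Upper bound | Matching example |
|---|---|---|---|
| Zhang et al. (2025) | value bias | $L_WB\sqrt D$ | none given |
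| Allen-Zhu et al. (2019) | linearization error at $B\asymp1/D$ | $(D^{10}/m)^{1/6}$ | none given |
| This work | persistent value bias | $D^2/\sqrt m$ | Theorem 5.4(a) |
| This work | transient value bias | $\sqrt{D^5/m}$ | Theorem 5.4(b) |
| This work | parameter bias | $(D^5/m)^{1/4}$ | Theorem 5.4(a) |

## B. Properties of the Initialization

### B.1. Notation

Set
$$\epsilon=m^{-1/2},\quad \omega=\epsilon/D,\quad \theta=\epsilon D^{1/2},\quad \tau=\epsilon D^{3/2},\quad \mu=\epsilon D^{5/2}.$$

We write $X\prec Y$, or $X=O_L(Y)$, if $|X|\le L^CY$ for an absolute constant $C$ independent of $C_0$. For vectors this refers to the norm. Since $\mu\le L^{-C_0/2}$, each term $O_L(\mu^c)$ with $c>0$ appearing below is $o(1)$.

Vectors are indexed either by one layer or by all neurons $\nu=(h,j)$. In both cases $\langle p,q\rangle=p^\top q/m$, and $\|\cdot\|$ is the corresponding norm. In a sum over $\nu$, the letter $h$ denotes the layer of $\nu$.

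Put $G_h=W^{(h)}/\sqrt{2m}$ and $x_h=\sqrt m\,x^{(h)}$. The forward and backward passes are

$$z_h=G_hx_{h-1},\quad x_h=\sqrt2\,\Sigma_hz_h,\qquad g_D=b,\quad d_h=\sqrt2\,\Sigma_hg_h,\quad g_{h-1}=G_h^\top d_h,$$

where $\Sigma_h=\mathrm{diag}(\mathbb 1\{z_h>0\})$ holds the gates. For every $h$,
$$f=\sqrt m\langle g_h,x_h\rangle,\qquad \nabla_{W^{(h)}}f=d_hx_{h-1}^\top/(\sqrt2m).$$

Unmarked symbols refer to $W_0$. A superscript marks other weights.

Define linear maps on all-neuron vectors by

$$(\mathsf Tc)_h=c_h+\sqrt2\,G_h\Sigma_{h-1}(\mathsf Tc)_{h-1},\qquad \mathsf Me=\mathsf T\big((G_he_{h-1})_h\big),\qquad (\mathsf Hc)_h=hc_h,$$

with layer-0 terms equal to zero. Finally, put
$$a=\omega\mathsf Td,\qquad \psi=\sqrt2\,\Sigma\mathsf Td,\qquad \vartheta_h=\omega\sqrt{2h^3/3}.$$
Up to factors $\|x_h\|^2\approx1$, the vector $a$ is the velocity of the preactivations along $\frac2D\nabla f(W_0)$.

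### B.2. Distribution of the Neurons

**Lemma B.1.** *There are independent standard Gaussians $u_\nu,v_\nu,w_\nu$ such that the following hold with probability $1-o(1)$.*

1. *All of them are at most $\log m$ in absolute value. Also $|f_0|\le\frac12\log m$, $\|G_h\|\le3$, and $\|x_h\|^2,\|d_h\|^2=1+O(\epsilon D\log m)$.*
2. *$z_\nu=\|x_{h-1}\|u_\nu$, $\ g_\nu=v_\nu+O(\epsilon D\log^2m)$, and $a_\nu=\vartheta_hw_\nu+O(\epsilon\log m)$.*
3. *$\|\psi_h\|=O(D^{3/2})$ and $\langle x_h,\psi_h\rangle\prec\mu$.*
4. *Uniformly over layers and over semialgebraic subsets of $\mathbb R^3$ of bounded complexity, the fraction of a layer's triples $(u_\nu,v_\nu,w_\nu)$ in the set equals its Gaussian measure up to $O(\epsilon\sqrt{\log m})$.*

*Proof.* We expose the matrices in three passes. After $Gp$ and $G^\top q$ are revealed, the block of a Gaussian matrix $G$ from $p^\perp$ to $q^\perp$ is still a fresh Gaussian matrix. Whenever a fresh Gaussian vector lies in a hyperplane, we complete it with an independent normal component. Write $\hat x_h=x_h/\|x_h\|$.

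*Forward pass.* Let $u_h=G_h\hat x_{h-1}$. Then $\|x_h\|^2=2\|\Sigma_hu_h\|^2\|x_{h-1}\|^2$.

*Backward pass.* Let $v_D=b$. For $h<D$, we have $g_h=\|d_{h+1}\|v_h+c_h\hat x_h$ with $v_h$ fresh. The scalar $c_h$ is determined by $\langle g_h,x_h\rangle=\epsilon f_0$.

*Tangent pass.* Let $\psi_{h-1}^\perp$ be the component of $\psi_{h-1}$ orthogonal to $x_{h-1}$. With $w_h$ fresh and some scalar $\rho_h$,

$$(\mathsf Td)_h=\langle\hat x_{h-1},\psi_{h-1}\rangle u_h+\|\psi^\perp_{h-1}\|w_h+\rho_hd_h.\tag{3}$$

Bernstein's inequality shows that $\sqrt2\Sigma_hu_h$, $\sqrt2\Sigma_hv_h$ and $\sqrt2\Sigma_hw_h$ are orthonormal up to $O(\epsilon\log m)$ in every layer. Given the hidden layers, $f_0\sim\mathcal N(0,\|x_D\|^2)$. Hence $c_h=O(\epsilon\log m)$. Together with standard Gaussian tail bounds, this gives item 1 and the first two claims of item 2.

The definition of $\mathsf T$ gives $\langle d_h,(\mathsf Td)_h\rangle=\sum_{k\le h}\|d_k\|^2$. Suppose inductively that $\|\psi_{h-1}\|\le2D^{3/2}$. Taking the inner product of (3) with $d_h$ gives $\rho_h=h+O_L(\epsilon D^2)$. Near-orthonormality then gives

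$$\|\psi_h\|^2=\|\psi_{h-1}\|^2+2h^2+O_L(\epsilon D^3),\qquad \langle x_h,\psi_h\rangle=\langle x_{h-1},\psi_{h-1}\rangle+O_L(\epsilon D^{3/2}).$$

Summing closes the induction and proves item 3. It also gives $\|\psi_{h-1}^\perp\|^2=\frac23h^3+O(D^2)$. Substituting this into (3) completes item 2.

Item 4 is the Vapnik–Chervonenkis inequality for a class of bounded VC dimension, with a union bound over layers. ∎

### B.3. Interaction Between Sparse Sets of Neurons

**Lemma B.2.** *Let $D/m\le\sigma\le1/(D\log^{C_1}m)$, where $C_1$ is a large absolute constant. With probability $1-o(1)$, all unit vectors $\lambda,\lambda'$ with at most $\sigma m$ nonzero entries satisfy, for every $h$,*

$$\|(\mathsf T^*\lambda)_h\|^2=\sum_{k\ge h}\|\lambda_k\|^2+\widetilde{\mathcal O}(\sqrt{D\sigma}),\qquad \langle\lambda,\mathsf M\lambda'\rangle=\widetilde{\mathcal O}(\sqrt\sigma).$$

*Here $\widetilde{\mathcal O}$ hides powers of $\log m$.*

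*Proof.* Condition on a forward pass that satisfies the forward estimates of Lemma B.1 and has a fraction $\frac12+O(\epsilon\log m)$ of open gates in each layer. Fix $\lambda,\lambda'$ and put $q=\mathsf T^*\lambda$. Then

$$q_h=\lambda_h+\sqrt2\,\Sigma_hG_{h+1}^\top q_{h+1},\qquad G_{h+1}^\top q_{h+1}=\|q_{h+1}\|v'_h+c'_h\hat x_h,$$

with independent standard Gaussian vectors $v'_h$. Define

$$\chi_h=\big|\sqrt2\|\Sigma_hv'_h\|-1\big|+|\langle v'_h,\hat x_h\rangle|+\frac{|\langle v_h',\Sigma_h\lambda_h\rangle|}{\|\lambda_h\|}+\frac{|\langle v'_h,\lambda'_h\rangle|}{\|\lambda'_h\|},$$

with $0/0=0$. The variables $\sqrt m\chi_h$ are independent. Each is at most $O(\log m)$ plus a variable of bounded subgaussian norm. Since $D\le\sigma m$, we get $\sum_h\chi_h^2=\widetilde{\mathcal O}(\sigma)$ except with probability $m^{-10\sigma m}$.

The recursion for $q$ telescopes to
$$\langle G_{h+1}^\top q_{h+1},x_h\rangle=\sum_{k>h}\langle\lambda_k,z_k\rangle=\widetilde{\mathcal O}(\sqrt\sigma),$$
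where the last step uses sparsity. As long as $\|q_{h+1}\|\le2$, it follows that $c'_h=\widetilde{\mathcal O}(\sqrt\sigma)$ and

$$\|q_h\|^2=\|q_{h+1}\|^2+\|\lambda_h\|^2+\widetilde{\mathcal O}\big(\chi_h+\sigma+\sqrt\sigma\|\lambda_h\|\big).$$

By Cauchy–Schwarz, these errors sum to $\widetilde{\mathcal O}(\sqrt{D\sigma})<1$. This maintains $\|q_h\|\le2$ and proves the first claim. For the second,

$$|\langle\lambda,\mathsf M\lambda'\rangle|\le\sum_h\big(2\chi_h\|\lambda'_h\|+|c'_h|\,|\langle\hat x_h,\lambda'_h\rangle|\big)=\widetilde{\mathcal O}(\sqrt\sigma).$$

There are at most $m^{2\sigma m}$ maximal supports, and each unit sphere has a $\frac14$-net of size at most $9^{\sigma m}$. Take a union bound over pairs of net points. The claims concern quadratic and bilinear forms, so they extend to the spheres at the cost of a factor 2. ∎

Call a set $S$ of neurons *sparse* if $|S|\le5L^4\tau m$, and let $P_S$ be its coordinate projection. Lemma B.2 gives, for all sparse $S$,

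$$\|(\mathsf T^*P_S\lambda)_h\|\le2\|\lambda\|,\qquad \|P_S\mathsf T\|\le2\sqrt D,\tag{4}$$

$$\|P_S(\mathsf T\mathsf T^*-\mathsf H)P_S\|\prec D\sqrt\mu,\qquad \|P_S\mathsf MP_S\|\prec\sqrt\tau.\tag{5}$$

Now apply the lemma with the largest permitted $\sigma$, and split a one-layer vector into $O(1/\sigma)$ pieces. This gives:

$$\text{every layer-to-layer block of }\mathsf T\text{ and }\mathsf M\text{ has norm}\prec\sqrt D.\tag{6}$$

From now on we work on the event where Lemma B.1 and (4)–(6) hold.

## C. Proof of Theorem 5.3

Run all $N+1$ recursions without projection. Write each as
$$W_{k+1}=W_k+\tfrac2D\alpha_k\nabla f(W_k),\qquad t_k=\sum_{e<k}\alpha_e.$$

Steps 1–3 assume only that $|t_k|\le R$, and they also apply to runs stopped early. Step 4 verifies this condition and shows that the projection is inactive.

**Step 1: Reduce to one recursion per neuron.**

A *point* is an iterate, $\bar W$, or $\bar V$. There are $O_L(\sqrt D)$ points. Each has the form $W=W_0+\frac2D\sum_U\alpha^W_U\nabla f(U)$, where $U$ ranges over earlier iterates and $|\alpha_U^W|\le2R$. Define

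$$t^W=\sum_U\alpha^W_U,\qquad p^W=\sum_U\alpha^W_Ud^U,\qquad \Lambda^W=\sqrt2\sum_U\alpha^W_U(\Sigma^U-\Sigma)g,\qquad y^W=\omega\mathsf H\Lambda^W.$$

All four quantities commute with averaging. Define $\xi^W$ and $\xi^*$ by

$$z^W=z+t^Wa+y^W+\xi^W,\qquad \xi^*_\nu=\max_W|\xi^W_\nu|.\tag{7}$$

A neuron *flips* at $W$ if its gate there differs from its initial gate. Let $S_0=\{\nu:|z_\nu|\le L^4\theta\}$. By Lemma B.1, $|S_0|\le3L^4\tau m$. Let $S$ consist of $S_0$ and all neurons that flip at some point. We claim that

$$S\text{ is sparse},\qquad \|P_S\xi^*\|\prec\theta\sqrt{\mu\tau}.\tag{8}$$

We first derive estimates under the hypothesis

$$|S\setminus S_0|\le\tau m,\qquad \|x^W_h-x_h\|\le\sqrt\tau,\qquad \|d^W_h\|\le2.\tag{H}$$

It implies that $G^W_h-G_h=\omega\sum_U\alpha_U^Wd^U_h\langle x^U_{h-1},\cdot\rangle$ has norm $O_L(\omega\sqrt D)$.

**Step 1(a): Backward pass.** Put
$$\ell^W=\sqrt2(\Sigma^W-\Sigma)g^W,\qquad n^W_h=(G^W_{h+1}-G_{h+1})^\top d^W_{h+1},\qquad n^W_D=0.$$
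Subtracting the two backward recursions gives

$$d^W-d=\mathsf T^*(\ell^W+\sqrt2\Sigma n^W),\qquad g^W-g=n^W+\mathsf M^*(\ell^W+\sqrt2\Sigma n^W).\tag{9}$$

By (6), $\|(\mathsf T^*\Sigma n^W)_h\|\prec\epsilon D$ and $\|\mathsf M^*\Sigma n^W\|\prec\tau$. Hence (5) gives
$$\|P_S(g^W-g)\|\prec\tau+\sqrt\tau\|\ell^W\|.$$

Also $\|\ell^W\|\le\sqrt2\|P_Sg^W\|$ and $\|P_Sg\|\prec\sqrt\tau$. Absorbing the small term and using (4), we obtain

$$\|\ell^W\|\prec\sqrt\tau,\qquad \|\ell^W-\sqrt2(\Sigma^W-\Sigma)g\|\prec\tau,\qquad \|d^W_h-d_h\|\prec\sqrt\tau.\tag{10}$$

Summing over earlier iterates gives

$$p^W_h=t^Wd_h+(\mathsf T^*\Lambda^W)_h+O_L(\sqrt D\tau),\qquad \|\Lambda^W\|+\|p^W_h-t^Wd_h\|\prec\sqrt\mu.\tag{11}$$

**Step 1(b): Forward pass.** Put

$$c^W_h=(G_h^W-G_h)x^W_{h-1}=\omega\sum_U\alpha^W_U\langle x^U_{h-1},x^W_{h-1}\rangle d^U_h,\qquad e^W=\sqrt2(\Sigma^W-\Sigma)z^W.$$

Subtracting the two forward recursions gives

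$$z^W-z=\mathsf Tc^W+\mathsf Me^W,\qquad x^W-x=\sqrt2\Sigma(z^W-z)+e^W.\tag{12}$$

By (H) and (11), $\|c^W_h-\omega t^Wd_h\|\prec\omega\sqrt\mu$. Since $\|P_Sa\|\prec\theta\sqrt\tau$, (4) gives $\|P_S\mathsf Tc^W\|\prec\theta\sqrt\tau$.

A flipped neuron satisfies $|z^W_\nu|\le|z^W_\nu-z_\nu|$, so $\|e^W\|\le\sqrt2\|P_S(z^W-z)\|$. Using (5) to absorb the term $\mathsf Me^W$, we get

$$\|e^W\|\prec\theta\sqrt\tau.\tag{13}$$

Now (6) and (12) give
$$x^W_h=x_h+\omega t^W\psi_h+O_L\big(D^{3/2}\omega\sqrt\mu+D\|e^W\|\big).$$
The error is $O_L(\epsilon D\sqrt\mu)$. By item 3 of Lemma B.1,

$$\|x^W_h-x_h\|\prec\epsilon D,\qquad \langle x^U_h,x^W_h\rangle=\|x_h\|^2+O_L(\epsilon D\sqrt\mu).\tag{14}$$

Consequently,

$$c^W_h=\omega\|x_{h-1}\|^2p^W_h+O_L(\omega\tau\sqrt\mu).\tag{15}$$

**Step 1(c): Close the argument.** Substitute (11), (13) and (15) into (12), and apply (4) and (5). This gives

$$P_S\xi^W=\omega P_S(\mathsf T\mathsf T^*-\mathsf H)\Lambda^W+O_L(\theta\tau).$$

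The first term is a combination, with coefficients at most $2R$, of the vectors
$$\sqrt2\,\omega P_S(\mathsf T\mathsf T^*-\mathsf H)(\Sigma^U-\Sigma)g.$$
There are $O_L(\sqrt D)$ of them, and each has norm $O_L(\epsilon\sqrt{\mu\tau})$ by (5). Bound $\xi^*$ entrywise by summing the absolute values of these vectors and of the remainders. Since $\sqrt D\,\theta\tau=\theta\sqrt{\mu\tau}$, this proves (8) under (H).

To prove (H), process the points in order. Compute each forward pass neuron by neuron, then its backward pass, and stop at the first violation. At that moment $S$ is still sparse. The recursions are triangular, so the estimates above, restricted to computed coordinates, use the norm conditions in (H) only at earlier stages. Their exponents do not depend on the stage.

By (10) and (14), neither norm condition can be the first to fail. A neuron outside $S_0$ has $y^W_\nu=0$ at its first flip, and $|t^Wa_\nu|\le L^3\theta$. Hence $\xi^*_\nu\ge\theta$. By (8), there are only $O_L(\mu\tau m)<\tau m$ such neurons. Thus no violation occurs.

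**Step 2: Express both biases as sums over neurons.**

Define

$$X_1(W)=\epsilon\sum_\nu g_\nu e^W_\nu,\qquad X_2(W)=\sum_\nu\frac Dh\,a_\nu y^W_\nu,\qquad X_3=\sum_\nu\frac Dh\big(y^{\bar W}_\nu-y^{\bar V}_\nu\big)^2.$$

Telescoping $\langle g_h,x^W_h-x_h\rangle$ over $h$ gives the identity
$$f(W)-f_0=\sqrt m\big(\langle d,c^W\rangle+\langle g,e^W\rangle\big).$$
By (15),

$$f(W)=f_0+\mathcal L(W)+X_1(W)+o(\tau),\qquad \mathcal L(W)=\frac1D\sum_h\|x_{h-1}\|^2\langle d_h,p^W_h\rangle.\tag{16}$$

The term $\mathcal L$ commutes with averaging. To evaluate it, split $p^W$ as $t^Wd+(p^W-t^Wd)$. The first part contributes $t^W+O(R\epsilon D\log m)$. In the second part, dropping the factors $\|x_{h-1}\|^2$ costs $O_L(\epsilon D\sqrt\mu)$. By (9), what remains is

$$\sum_U\alpha^W_U\Big(\sqrt m\langle a,\ell^U\rangle+\frac1D\langle\psi,n^U\rangle\Big).$$

By (10), the first summands total $X_2(W)+O_L(\mu\sqrt\tau)$.

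Each $n^U_h$ is a combination of earlier activations $x^{U'}_h$, with total absolute coefficient $O_L(\omega\sqrt D)$. Lemma B.1 and (14) give $\langle\psi_h,x^{U'}_h\rangle\prec\mu$. So the second summands total $O_L(\epsilon\mu)$, and

$$\mathcal L(W)=t^W+X_2(W)+O(R\epsilon D\log m)+o(\mu).\tag{17}$$

For the parameters, (14) gives, in Frobenius norm,

$$W^{(h)}-W^{(h)}_0=\frac{\sqrt2}D\Big(\frac{p^W_hx_{h-1}^\top}m+O_L(\tau)\Big).\tag{18}$$

Combining (5), (11) and (18) shows that

$$t^{\bar W}-t^{\bar V}\prec\mu\quad\Longrightarrow\quad\mathcal G_{\rm par}^2=X_3+O_L(\mu^{3/2}).\tag{19}$$

**Step 3: Bound the sums uniformly in $K$.**

Call $\nu\in S$ *regular* if $\xi^*_\nu\le\mu^{1/4}\theta$. By (8), only $O_L(\sqrt\mu\,\tau m)$ neurons of $S$ are irregular. They contribute $o(\epsilon D^2)$ to $X_1$, by (13) and Cauchy–Schwarz. They contribute $o(\mu)$ to $X_2$ and $X_3$, because $|a_\nu|$ and $\frac Dh|y_\nu^W|$ are $O_L(\theta)$.

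Along one run, a neuron obeys

$$y_{k+1}-y_k=\sqrt2\,\omega hg_\nu\,(t_{k+1}-t_k)\,(\Sigma^{W_k}_\nu-\Sigma_\nu).\tag{20}$$

This telescopes over consecutive steps taken with the same gate. Over any such stretch, $y$ changes by at most $6R\epsilon\log m$. For a regular neuron, put

$$\Pi=\mu^{1/4}\theta+6R\epsilon\log m,\qquad A_\nu=R|a_\nu|+\Pi=O(R\theta\log m).$$

At its first flip, $y=0$, so (7) gives $|z_\nu|\le A_\nu$.

Suppose its gate switches between times $k-1$ and $k$. Then $z_\nu+y_k$ is within $A_\nu$ of both a positive and a nonpositive preactivation, so $|z_\nu+y_k|\le A_\nu$. Until the next switch, $y$ moves by at most $6R\epsilon\log m$. Therefore every regular neuron that ever flips satisfies

$$|z_\nu|\le A_\nu,\qquad |y^W_\nu|,\ |z^W_\nu|\le3A_\nu\quad\text{at all points }W.\tag{21}$$

By Lemma B.1, each layer has $O(mR\theta\log m)$ such neurons. Neurons that never flip contribute nothing. Summing, with $m\theta^2=D$ and $\sum_h1/h=O(\log m)$, gives

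$$X_1=O(R^2\epsilon D^2\log^3m),\qquad X_2=O(R^2\mu\log^4m),\qquad X_3=O(R^3\mu\log^4m).\tag{22}$$

**Step 4: Account for the TD feedback.**

For one run, put $E_k=f(W_k)-f_0-t_k$ and $\Delta_k=t_k-t^\circ_k$. By (16), (17) and (22), $|E_k|\le E_*$ for some $E_*=O(R^2\mu\log^4m)$. Subtracting (2) from the TD update gives

$$\Delta_{k+1}=(1-\eta)\Delta_k-\eta E_k,\qquad\text{so}\qquad|\Delta_k|\le\min\{1,\eta k\}E_*.\tag{23}$$

Since $E_*<1$, induction on $k$ gives $|t_k|\le R$. By (11) and (18), each layer moves by at most $\sqrt2(R+o(1))/D\le B$. The projection is therefore inactive.

Because (2) commutes with averaging, (23) gives $t^{\bar W}-t^{\bar V}\prec\mu$. The bound on $\mathcal G_{\rm par}$ now follows from (19) and (22).

For the value bias, use (23) to define $\Delta_{K+1}$ as well. Then

$$\frac1{K+1}\sum_{k=0}^K\big(f(W_k)-f_0-t^\circ_k\big)=-\frac{\Delta_{K+1}}{\eta(K+1)}=O\Big(\frac{E_*}{1+\eta K}\Big).$$

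For $Z\in\{\bar W,\bar V\}$, let $J(Z)$ be $X_1(Z)$ minus the mean of $X_1$ over the iterates that $Z$ averages. By (16), $f(Z)$ equals the mean of $f$ over those iterates, plus $J(Z)+o(\tau)$. The linearized outputs cancel between $\bar W$ and $\bar V$, so

$$\mathcal G_{\rm val}=J(\bar W)-J(\bar V)+O\Big(\frac{E_*}{1+\eta K}\Big)+o(\tau).\tag{24}$$

Together with (22), this proves the theorem. ∎

## D. Proof of Theorem 5.4

Both examples satisfy Assumption 5.1 with $R=\log m$, because $|f_0|\le\frac12\log m$. Put $\delta=\log^{-20}m$. For large $C_0$ we have $\Pi\le\delta^2\theta$ and $|a_\nu-\vartheta_hw_\nu|\le\delta^2\theta$.

**Step 1: Oscillation sorts the kinks.**

Consider a regular neuron with $|a_\nu|\ge\delta\theta$ and $|g_\nu|\ge\delta$. Along a run, define its *threshold* $s_k=-(z_\nu+y_k)/a_\nu$. By (7),

$$\big|z^{W_k}_\nu/a_\nu-(t_k-s_k)\big|\le\delta.\tag{25}$$

**Lemma D.1.** *Suppose that, during a time interval, $t_k$ stays within $\delta$ of one of two levels $l\le l'$. Suppose the threshold starts more than $5\delta$ from both levels.*

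1. *If it starts outside $[l,l']$, it moves by at most $\delta$.*
2. *If it starts inside and $l'-l\ge\frac12$, then after $O(\sqrt D\log m/\delta)$ level changes it remains within $5\delta$ of $l'$ when $g_\nu>0$, and within $5\delta$ of $l$ when $g_\nu<0$.*

*Proof.* Let $I_k$ be the gate if $a_\nu>0$, and one minus the gate otherwise. By (20),

$$s_{k+1}-s_k=-\zeta(t_{k+1}-t_k)(I_k-I_0),\qquad \zeta=\sqrt2\,\omega hg_\nu/|a_\nu|.$$

We have $2R|\zeta|\le\delta$. Since $|a_\nu|\le2\vartheta_h\log m$, we also have $|\zeta|=\Omega(\delta/(\sqrt D\log m))$.

A single step, or a stretch with constant gate, moves $s$ by at most $\delta$. By (25), the gate is constant while $s$ stays on one side of $[l-2\delta,l'+2\delta]$. This proves item 1.

While $s\in(l+2\delta,l'-2\delta)$, we have $I_k=1$ exactly when $t_k$ is at the upper level. In the sum of $-\zeta(t_{k+1}-t_k)I_k$, each completed visit to that level contributes $\zeta$ times a number at least $l'-l-2\delta\ge\frac14$. An unfinished visit and the telescoping $I_0$ term together contribute at most $2\delta$ in absolute value.

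The threshold therefore leaves this inner interval on the side given by the sign of $\zeta$, within the stated number of level changes. If it re-enters, the same calculation prevents a retreat of more than $2\delta$. If it moves more than $2\delta$ past the level, its gate is constant. Allowing one step of overshoot gives the bound $5\delta$. ∎

In both examples, each oscillating phase contains enough level changes within its first $\delta K$ steps. In (a), this holds with probability $1-o(1)$ by a Chernoff bound, which also shows that the empirical mean of the $Y_k$ is $\frac14+O(\delta)$.

**Step 2: Replace the sums by integrals.**

Irregular neurons were shown to be negligible in Appendix C. Among the regular neurons that flip, discard those satisfying any of the following:

- $|a_\nu|<\delta\theta$;
- $|g_\nu|<\delta$;
- $s_0$ is within $10R\delta$ of one of the finitely many levels.

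By (21) and Lemma B.1, each layer has $O(\delta m\theta\log^3m)$ such neurons. Repeating the summation behind (22), they contribute $o(\epsilon D^2)$ to $X_1$ and $o(\mu)$ to $X_2$ and $X_3$. The same bounds cover the first $\delta K$ iterates of each phase and errors of size $O(R\delta)$ in the thresholds.

For the remaining neurons, replace $(a_\nu,g_\nu,s_0)$ by $(\vartheta_hw_\nu,\,v_\nu,\,-u_\nu/(\vartheta_hw_\nu))$. By Lemma D.1, each summand becomes a piecewise rational function of $(u_\nu,v_\nu,w_\nu)$ of bounded complexity. These functions obey the same size bounds, so the discarded neurons can be restored at negligible cost.

Apply item 4 of Lemma B.1 to their level sets. Its error is at most $\delta\theta$, and its uniformity allows the levels to depend on $f_0$. Thus, in layer $h$, we may integrate the initial threshold $s$ against

$$(1+o(1))\,\frac{m\vartheta_h|w|}{\sqrt{2\pi}}\,ds,$$

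with $v,w$ independent standard Gaussians. The required constants are

$$\frac{\mathbb E v_+}{\sqrt{2\pi}}=\frac1{2\pi},\qquad \frac{\mathbb E|w|^3}{\sqrt{2\pi}}=\frac2\pi,\qquad m\sum_h\vartheta_h^2\sim\frac{D^2}6,\qquad m\sum_h\frac Dh\vartheta_h^3\sim\frac29\Big(\frac23\Big)^{3/2}\mu.$$

Let $s^W_\pm(s)$ be the limiting threshold at $W$ of a neuron that starts at $s$ and has $\mathrm{sgn}(g_\nu)=\pm$. For an averaged point, take the average over its iterates. Since $y^W_\nu=-a_\nu(s^W-s)$,

$$X_2(W)=-\frac{\kappa\mu}2\sum_\pm\int(s^W_\pm-s)\,ds+o(\mu),\tag{26}$$

$$X_3=\frac{\kappa\mu}2\sum_\pm\int(s^{\bar W}_\pm-s^{\bar V}_\pm)^2ds+o(\mu).\tag{27}$$

Next, $e^W_\nu$ equals $|z^W_\nu|/\sqrt2$ plus a term linear in $z^W_\nu$. By (7), the linear term cancels in $J$ up to $O(\xi^*_\nu)$. Let $\mathrm{avg}$ denote the mean over the iterates $U$ that $Z$ averages, and put

$$j_\pm(s)=\big|\mathrm{avg}(t^U-s^U_\pm)\big|-\mathrm{avg}\big|t^U-s^U_\pm\big|.$$

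Then

$$J(Z)=\frac{\sqrt2}{24\pi}\,\epsilon D^2\int(j_+-j_-)\,ds+o(\epsilon D^2).\tag{28}$$

**Step 3: Evaluate example (a).**

Here $\eta=1$. Shift all levels and thresholds by $f_0$. By (2) and (23), after the first step:

- agent 1 moves between $0$ and $1$, with mean $\frac14$;
- agent 2 stays at $\frac14$;
- the centralized run moves between $\frac18$ and $\frac58$.

Thresholds outside $[0,1]$ contribute nothing. For $s\in(0,1)$, agent 1 sends $s$ to $1$ when $g_\nu>0$ and to $0$ when $g_\nu<0$. Agent 2 leaves it in place.

For numbers $A,A'$ of opposite signs, $|\frac{A+A'}2|-\frac{|A|+|A'|}2=-\min\{|A|,|A'|\}$. For equal signs this difference is zero. Hence, for $\bar W$,

$$\int j_+=-\int_0^{1/4}\big(\tfrac14-s\big)ds=-\frac1{32},\qquad \int j_-=-\int_{1/4}^1\min\{\tfrac14,\,s-\tfrac14\}\,ds=-\frac5{32}.$$

In the centralized run, no limiting threshold lies strictly between the two levels, so $j_\pm=0$. Also $E_*/K=o(\epsilon D^2)$. By (24) and (28),

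$$\mathcal G_{\rm val}=\Big(\frac{\sqrt2}{24\pi}\cdot\frac18+o(1)\Big)\epsilon D^2.$$

For the parameters, $s^{\bar W}_+=(1+s)/2$ and $s^{\bar W}_-=s/2$ on $(0,1)$. On $(\frac18,\frac58)$ we have $s^{\bar V}_+=\frac58$ and $s^{\bar V}_-=\frac18$. Elsewhere $s^{\bar V}_\pm=s$. The two integrals in (27) are $\frac7{192}$ and $\frac{13}{192}$. By (19), $\mathcal G^2_{\rm par}=(\frac{5\kappa}{96}+o(1))\mu$.

**Step 4: Evaluate example (b).**

Now $\eta K\le\log^{-C_0}m$. By (2) and (23), the three runs have $t_k$ within $\delta$ of $\Phi_k$, $0$ and $\Phi_k/2$, respectively. Moreover, $t^{\bar W}-t^{\bar V}=o(\mu)$. By (22), $X_1=o(\mu)$. Thus (16) and (17) give

$$\mathcal G_{\rm val}=X_2(\bar W)-X_2(\bar V)+o(\mu).$$

In the first phase of agent 1, the two integrals in (26) are $2$ and $-2$, and they cancel. In the second phase:

- For $g_\nu>0$, every threshold that started in $(0,3)$ ends at $3$. The integral is $\frac92$.
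- For $g_\nu<0$, thresholds from $(0,2)$ stay at $0$, and those from $(2,3)$ end at $1$. The integral is $-2-\frac32=-\frac72$.

So $X_2=-\kappa\mu/2+o(\mu)$ in the second phase, and its time average for agent 1 is $-\kappa\mu/4+o(\mu)$. Agent 2 contributes $o(\mu)$. Hence $X_2(\bar W)=-\kappa\mu/8+o(\mu)$.

The centralized run has half the amplitude of agent 1, which divides both integrals by four. Hence $X_2(\bar V)=-\kappa\mu/16+o(\mu)$. Subtracting gives $\mathcal G_{\rm val}=-\kappa\mu/16+o(\mu)$. ∎
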